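# POLYGONAL APPROXIMATION OF DIRICHLET CONTROL PROBLEMS ON SELF-CONFORMAL FRACTAL DOMAINS: THE TIKHONOV TERM DISAPPEARS AND THE BOUNDS ARE HALVED

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic Dirichlet control problem with an $L^2$ Tikhonov term and bounds $\alpha\le u\le\beta$, where $\alpha\le0\le\beta$, is posed on polygons that resolve a plane Jordan domain at a single length scale $h$. We identify the limit as $h\to0$ when the boundary is self-conformal and not rectifiable, as for the von Koch snowflake. For every fixed positive Tikhonov parameter, the limit problem has no Tikhonov term and its bounds are $\alpha/2$ and $\beta/2$. For uniformly nonflat boundaries the same holds along subsequences, with $1/2$ replaced by a function bounded away from $0$ and $1$. For the Laplace equation, both results extend to linear finite elements on uniform meshes. On the standard polygons of the snowflake, the error in the optimal value is $O(|\log h|^{-1/2}\log|\log h|)$, and the exponent $1/2$ is sharp.

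**Key words.** Dirichlet control, domain approximation, fractal boundary, harmonic measure, error estimates

**AMS subject classifications.** 49J20, 49J45, 30C85, 65N30

## 1. Introduction.

Consider an elliptic control problem in a plane domain $\Omega$. The control $u$ is the Dirichlet datum, it satisfies $\alpha\le u\le\beta$, and it is penalized by $\frac N2\int u^2d\sigma$. Replacing $\Omega$ by a polygon $\Omega_h$ gives a problem $(\mathrm P_h)$. Casas and Sokolowski [7] asked what this replacement does to the optimal control. For convex domains of class $C^2$ they proved convergence and, under a second order condition, an error estimate of order $h$. Here we determine what the same problems converge to when the boundary is rough at every scale.

We assume that $\alpha\le0\le\beta$, that the polygons follow the boundary within $O(h)$, and that their boundaries have length $O(h)$ in each disc of radius $h$. The main result is Theorem 5.2:

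*If the boundary is self-conformal and not rectifiable, then for every $N>0$ the problems $(\mathrm P_h)$ converge to the problem with $N=0$ and bounds $\alpha/2\le u\le\beta/2$.*

The factor $1/2$ is independent of the curve, the polygons and the data. For example, take the Laplace equation, the bounds $0\le u\le1$ and the tracking term $\frac12\int(y-1)^2dx$. On polygons approximating the snowflake, the optimal states converge to the constant $1/2$, however small $N>0$ is.

The reason is as follows. The state sees the control through the harmonic measure $\omega_h=k_h\,d\sigma$, so the local price of the control is $N/k_h$. With respect to $\omega_h$, the function $\log k_h$ is asymptotically a centered Gaussian variable with variance of order $|\log h|$. Control therefore becomes free on one half of the harmonic measure and unaffordable on the other half.

Letting $N$ depend on $h$ changes the factor $1/2$ but never restores the Tikhonov term. Self-conformality is only needed to identify the factor. For any uniformly nonflat boundary and fixed $N$, subsequences converge to problems with no Tikhonov term and strictly reduced bounds (Theorem 5.3). For the Laplace equation, these results also hold for linear finite elements on uniform meshes (Theorem 5.4). We treat global solutions only, and strongly graded polygons are not covered.

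For smooth domains, Casas, Günther and Mateos [5] showed that the order in [7] is optimal. Finite element estimates are given in [8] for smooth domains and in [1, 6, 19] for polygons and polyhedra. The influence of an oscillating Poisson kernel on Dirichlet control was studied by Avellaneda and Lin [3] in periodic homogenization. For boundary value problems on snowflake domains, see for instance [4, 11]. We know of no earlier identification of the limit of $(\mathrm P_h)$ for a nonrectifiable boundary.

The probabilistic approach to harmonic measure is due to Makarov [17]. The Gaussian fluctuations of harmonic measure on self-conformal curves are due to Przytycki, Urbański and Zdunik [20], and Theorem 4.6 is a version of their result adapted to our needs. The use of uniform nonflatness to bound fluctuations from below goes back to Jones [15]. Nonconcentration of martingales is studied in [2, 12]. What we add is the passage to the Poisson kernels of general polygons and meshes, and the resulting limit theorems for control problems.

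The limit problems are introduced in §2 and the polygonal problems in §3. The Poisson kernels are analyzed in §4. The convergence theorems are proved in §5, and the rate for the snowflake in §6.

## 2. Control Problem $(\mathrm P^\theta)$.

We make the following assumptions throughout.

**(A1)** $\Omega\subset\mathbb R^2=\mathbb C$ is the interior of a Jordan curve $\Gamma$ of zero area, and $x_0\in\Omega$ is fixed. The bounds are finite, $\alpha\le0\le\beta$ and $\alpha<\beta$.

**(A2)** $a,L:\mathbb R^2\times\mathbb R\to\mathbb R$ are Carathéodory functions, Lipschitz in $y$ on bounded intervals, uniformly in $x$. The functions $a(\cdot,0)$ and $L(\cdot,0)$ are bounded, and $a$ is nondecreasing in $y$.

Let $D\ni x_0$ be a Jordan domain and $\delta_D=\operatorname{dist}(\cdot,\partial D)$. Let $f_D$ map the unit disc $\mathbb D$ conformally onto $D$, with $f_D(0)=x_0$ and $f_D'(0)>0$, and put $g_D=f_D^{-1}$. The harmonic measure $\omega_D$ is the image under $f_D$ of normalized arc length on $\mathbb T=\partial\mathbb D$. The harmonic extension of $u\in L^\infty(\omega_D)$ is
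$$H_Du=P[u\circ f_D]\circ g_D,$$
where $P$ is the Poisson integral. Every bounded harmonic function has this form. We omit the index when $D=\Omega$.

Two classical estimates will be used repeatedly; see [10]. By Koebe's theorems,
$$|\nabla\log|g_D'||\le4/\delta_D,\qquad \tfrac14(1-|g_D|^2)\le\delta_D|g_D'|\le1-|g_D|^2.\tag{2.1}$$
By Beurling's theorem, Brownian motion started at a point with $\delta_D\le r$ satisfies
$$\mathbb P(\text{it moves a distance }Rr\text{ before leaving }D)\le CR^{-1/2}.\tag{2.2}$$

The state associated with $u$ solves
$$-\Delta y+a(x,y)=0\ \text{ in }D,\qquad y=u\ \text{ on }\partial D,\tag{2.3}$$
in the sense that $z=y-H_Du\in H_0^1(D)\cap L^\infty(D)$. Existence and uniqueness follow by truncation and monotonicity. The maximum principle bounds $|z|$ by a multiple of the expected exit time from $D$. Summing (2.2) over dyadic distances then gives
$$|z|\le C\delta_D^{1/2},\tag{2.4}$$
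where $C$ depends on $a$, $\|u\|_\infty$ and $\operatorname{diam}D$. States are extended by zero to the plane.

Given a measurable function $\theta:\Gamma\to[0,1]$, we consider
$$(\mathrm P^\theta)\quad\begin{cases}\min\ \mathcal L(u)=\displaystyle\int_\Omega L(x,y_u(x))\,dx,\\[1mm] u\in L^\infty(\omega),\qquad\theta\alpha\le u\le\theta\beta\quad\omega\text{-a.e.}\end{cases}$$
Weak\* convergence of controls implies bounded pointwise convergence of their harmonic extensions, and hence convergence of the states. Thus $(\mathrm P^\theta)$ has a solution.

We study two classes of rough boundaries.

**Definition 2.1.** $\Gamma$ is *uniformly nonflat* if there is $\varepsilon>0$ such that every closed half-disc contained in $\Omega$, of any radius $\rho$, has a point of its straight side at distance greater than $\varepsilon\rho$ from $\Gamma$.

**Definition 2.2.** $\Gamma$ is *self-conformal* if it is a union of closed arcs $I_1,\dots,I_p$ with disjoint interiors, and there are injective holomorphic maps $F_i$ on neighborhoods $U_i$ of $I_i$ such that:

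1. $F_i(U_i\cap\Omega)=F_i(U_i)\cap\Omega$, and $|F_i'|>1$ on $I_i$;
2. each $F_i(I_i)$ is a union of some of the arcs $I_j$;
3. the incidence matrix of the relation $I_j\subset F_i(I_i)$ has a power with positive entries.

The Julia sets of $z^2+c$, for small $c\ne0$, are nonrectifiable examples. The von Koch snowflake is another. Indeed, after the initial triangle, each side of its standard polygons has one of the pairs of end angles $(\frac\pi3,\frac{4\pi}3)$, $(\frac{4\pi}3,\frac\pi3)$, $(\frac{4\pi}3,\frac{4\pi}3)$. Each pair produces all three in the next generation. Take as $I_i$ the arcs of a large generation, and map each by a similarity onto an arc of generation two with the same angles. This can be done so that every arc of generation two contains a preimage of every such arc. The square of the incidence matrix is then positive.

## 3. Control Problem $(\mathrm P_h)$.

The approximating domains satisfy the following condition, with $\Lambda$ independent of $h$.

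**(A3)** $\Omega_h\ni x_0$ is bounded by a simple closed polygonal line $\Gamma_h$. Every point of $\Gamma_h$ is within distance $\Lambda h$ of $\Gamma$, and every point of $\Omega_h\setminus\Omega$ is within distance $\Lambda h$ of $\Gamma_h$. The length of $\Gamma_h$ in any disc of radius $h$ is at most $\Lambda h$.

Such polygons always exist. Take the closed squares of a grid of size $h$ that lie in $\Omega$, and the component containing $x_0$ of the interior of their union. The standard polygons of the snowflake satisfy (A3) with $h=3^{-n}$. No condition is imposed on the angles.

By (A3), each compact subset of $\Omega$ lies in $\Omega_h$ for small $h$, and $|\Omega\triangle\Omega_h|\to0$. Objects attached to $\Omega_h$ carry the index $h$. We always take $h$ small and write $\ell=\log(1/h)$.

For $N_h>0$ we define
$$(\mathrm P_h)\quad\begin{cases}\min\ J_h(u)=\mathcal L_h(u)+\dfrac{N_h}2\displaystyle\int_{\Gamma_h}u^2\,d\sigma,\\[2mm] u\in L^\infty(\Gamma_h),\qquad\alpha\le u\le\beta,\end{cases}$$
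where $\mathcal L_h(u)=\int_{\Omega_h}L(x,y_{h,u})\,dx$ and $y_{h,u}$ solves (2.3) in $\Omega_h$. The direct method gives a solution. In terms of the Poisson kernel $k_h=d\omega_h/d\sigma=|g_h'|/2\pi$,
$$J_h(u)=\mathcal L_h(u)+\frac12\int_{\Gamma_h}u^2\,\frac{N_h}{k_h}\,d\omega_h.\tag{3.1}$$

To compare the two boundaries, we use one Brownian motion $W$ started at $x_0$. Let $Z$ and $Z_h$ be its exit points from $\Omega$ and $\Omega_h$. Their laws are $\omega$ and $\omega_h$. For $r\le r_0=\delta(x_0)/100$, let $\tau_r$ be the first time at which $\delta(W_t)=10r$, and put $Y_r=W_{\tau_r}$.

By (A3), $\delta_h\le\delta+\Lambda h$ in $\Omega\cap\overline\Omega_h$, and $W$ cannot meet $\Gamma_h$ before it comes within $\Lambda h$ of $\Gamma$. Applying (2.2) from that moment in both domains, and also from $\tau_r$, we get
$$\mathbb P(|Z-Z_h|>Rh)+\mathbb P(|Z-Y_r|>Rr)\le CR^{-1/2}.\tag{3.2}$$
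In particular $\omega_h\rightharpoonup\omega$ as measures in the plane.

**Lemma 3.1.** *For controls with values in $[\alpha,\beta]$,*
$$\|y_{h,u_h}-y_u\|_{L^1(\mathbb R^2)}+|\mathcal L_h(u_h)-\mathcal L(u)|\le C\big(\|H_hu_h-Hu\|_{L^1(\Omega\cap\Omega_h)}+|\Omega\triangle\Omega_h|+h^{1/2}\big).$$

*Proof.* In $D=\Omega\cap\Omega_h$, the function $w=(y_{h,u_h}-H_hu_h)-(y_u-Hu)$ satisfies
$$-\Delta w+cw=-c\,(H_hu_h-Hu),\qquad0\le c(x)\le C.$$
By (2.4) and (A3), $|w|\le Ch^{1/2}$ on $\partial D$. The Green operator of $D$ is bounded in $L^1$, uniformly in $h$. The maximum principle and the uniform boundedness of the states give the result. □

**Lemma 3.2.** *If $\alpha\le u_h\le\beta$ and $u_h\omega_h\rightharpoonup u\omega$, then $\mathcal L_h(u_h)\to\mathcal L(u)$, and the states converge in $L^p(\mathbb R^2)$ for all $p<\infty$.*

*Proof.* Along a subsequence, $H_hu_h$ converges locally uniformly in $\Omega$ to some $H\tilde u$. Let $\varphi$ be continuous in the plane. For fixed $r$ and small $h$, the Markov property gives
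$$\mathbb E[\varphi(Y_r)u_h(Z_h)]=\mathbb E[\varphi(Y_r)H_hu_h(Y_r)]\longrightarrow\mathbb E[\varphi(Y_r)\tilde u(Z)].$$
Let $r\to0$ and use (3.2). We obtain $\int\varphi u\,d\omega=\int\varphi\tilde u\,d\omega$, so $\tilde u=u$. Lemma 3.1 completes the proof. □

## 4. The Poisson Kernel of $\Omega_h$.

Define
$$M_r=\log|g'(Y_r)|.$$
Since $\log|g'|$ is harmonic, $M_r$ is a martingale as $r$ decreases, with respect to the $\sigma$-fields $\mathcal F_r$ of the times $\tau_r$. It depends on $\Omega$ and $x_0$ only. We first show that it determines $\log k_h$ up to an error of bounded mean, for every Jordan domain and all polygons satisfying (A3).

**Lemma 4.1.** *Let $V,V'$ be discrete random variables with probability functions $p,p'$. Let $\mathcal N$ be a set of pairs of values in which each value of $V$, and each value of $V'$, occurs at most $K$ times. Then*
$$\mathbb P\big(|\log p(V)-\log p'(V')|>t\big)\le\mathbb P\big((V,V')\notin\mathcal N\big)+2Ke^{-t}.$$

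*Proof.* A pair $(v,v')$ with $p(v)<e^{-t}p'(v')$ has probability at most $e^{-t}p'(v')$. The sum over such pairs in $\mathcal N$ is at most $Ke^{-t}$. The other inequality is symmetric. □

Partition the plane into grid squares of side $r$, and let $Q_r(x)$ be the one containing $x$. For a random point $V$ with law $\mu$, put
$$d_r(V)=\log\big(\mu(Q_r(V))/r\big).$$
Suppose that $\mathbb P(|V-V'|>Rr)\le CR^{-1/2}$ for all $R\ge1$. Lemma 4.1, with $K=CR^2$ and $R=e^{2t/5}$, then gives
$$\mathbb P\big(|d_r(V)-d_r(V')|>t\big)\le Ce^{-t/5}.\tag{4.1}$$

**Lemma 4.2.** *For $r\le r_0$ we have $\mathbb P(|d_r(Z)-M_r|>t)\le Ce^{-t/5}$, with an absolute constant $C$.*

*Proof.* Let $G=-\log|g|$ be the Green function with pole $x_0$. In each square $Q$ meeting $\{x\in\Omega:\delta(x)=10r\}$, choose a point $x_Q$ of that set.

Take $\varphi\ge0$ equal to $1$ on $Q$, supported in $B(x_Q,3r)$, with $|\Delta\varphi|\le Cr^{-2}$. Itô's formula and Harnack's inequality give
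$$\mathbb P(Y_r\in Q)\le\tfrac12\,\mathbb E\int_0^{\tau_r}\Delta\varphi(W_t)\,dt\le Cr^{-2}\int_{B(x_Q,3r)}G\,dx\le CG(x_Q).\tag{4.2}$$

By Koebe's theorem, the Green function with pole $x_Q$ is bounded by an absolute constant on $\partial B(x_Q,5r)$. Hence $W$ hits this circle before leaving $\Omega$ with probability at least $cG(x_Q)$. By (2.2), it then exits in $B(x_Q,Cr)$ with probability at least $1/2$. These last discs have bounded overlap, so $\sum_QG(x_Q)\le C$.

Consequently, the squares with $\mathbb P(Y_r\in Q)<e^{-t}G(x_Q)$ have total probability at most $Ce^{-t}$. For $Y_r\in Q$, (2.1) gives $\log(G(x_Q)/r)=M_r+O(1)$. Together with (4.2), this yields
$$\mathbb P(|d_r(Y_r)-M_r|>t)\le Ce^{-t}.$$
It remains to apply (4.1) to $Y_r$ and $Z$. □

**Theorem 4.3.** *Under (A1) and (A3), $\ \mathbb E\,|\log k_h(Z_h)-M_h|\le C$.*

*Proof.* By (3.2), (4.1) and Lemma 4.2, $\mathbb E|d_h(Z_h)-M_h|\le C$. It remains to estimate $V=\log k_h(Z_h)-d_h(Z_h)$. We use Lavrentiev's device of combining a length bound with the mean value property. By (A3),
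$$\mathbb Ee^{-V}=\sum_Q\frac{\omega_h(Q)}h\,\sigma(\Gamma_h\cap Q)\le\Lambda,$$
so the negative part of $V$ has bounded mean.

The Schwarz–Christoffel formula shows that the mean of $\log|f_h'|$ over $\mathbb T$ is $\log f_h'(0)$. Thus
$$\mathbb E\log k_h(Z_h)=\log g_h'(x_0)-\log2\pi.$$
Lemma 4.2, applied in $\Omega_h$, and the martingale property give $\mathbb E\,d_h(Z_h)=\log g_h'(x_0)+O(1)$. Hence $\mathbb EV=O(1)$, and therefore $\mathbb E|V|\le C$. □

Next we study the distribution of $M_h$.

**Lemma 4.4.** *For $0<q<1$ and $qr\le r'\le r\le r_0$,*
$$\mathbb E\big[(M_{r'}-M_r)^4\mid\mathcal F_r\big]\le C_q.\tag{4.3}$$
*In particular $\mathbb EM_h^2\le C\ell$. If $\Gamma$ is uniformly nonflat, there are $q\in(0,1)$ and $c>0$ such that*
$$\mathbb E\big[(M_{qr}-M_r)^2\mid\mathcal F_r\big]\ge c\qquad\text{for all }r\le r_0.\tag{4.4}$$

*Proof.* Start the motion at a point with $\delta=10r$. Let $A_j$ be the integral of $\delta(W_t)^{-2}$ over the times, before exit, at which $2^jr\le\delta(W_t)<2^{j+1}r$.

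From any point of this layer, the motion leaves $\Omega$ within time $(2^jr)^2$ with probability at least $c$, because it suffices to make a loop around the nearest boundary point. So $A_j$ has uniformly bounded second moment, conditionally on the layer being reached. By (2.2), the layer is reached with probability at most $C2^{-j/2}$. Therefore
$$\|A_j\|_{L^2}\le C\min\{1,2^{-j/4}\}.$$
By (2.1), the quadratic variation of $\log|g'(W_t)|$ up to $\tau_{r'}$ is at most $16\sum_{j\ge\log_2q}A_j$. The Burkholder–Davis–Gundy inequality gives (4.3).

Suppose that (4.4) fails for every choice of $q$ and $c$. Then there are starting points $x_i$ and ratios $q_i\to0$ for which the variances tend to zero. Put $D_i=(\Omega-x_i)/\delta(x_i)$. Along a subsequence, the normalized Riemann maps $\phi_i:\mathbb D\to D_i$, with $\phi_i(0)=0$, converge to a conformal map $\phi$. The domains $D_i$ converge to $D=\phi(\mathbb D)$ in the sense of Carathéodory.

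Let $\gamma_i(x)=g(x_i+\delta(x_i)x)$. For every domain $U\Subset D$ containing $0$, and large $i$, the variance is at least
$$c\int_UG_U(0,x)\,|\gamma_i''/\gamma_i'|^2\,dx.$$
Hence $\gamma_i''/\gamma_i'\to0$ locally uniformly in $D$, and $(\gamma_i-\gamma_i(0))/\gamma_i'(0)$ tends to the identity. The composition of this map with $\phi_i$ sends $\mathbb D$ conformally onto a disc, so it is a Möbius map. Thus $\phi$ is a Möbius map, and $D$ is a disc or a half-plane.

For every $\varepsilon>0$, such a domain contains a closed half-disc, of some radius $\rho$, whose straight side is within $\varepsilon\rho/2$ of $\partial D$. For large $i$ this half-disc lies in $D_i$, and its straight side is within $\varepsilon\rho$ of $\partial D_i$. This contradicts Definition 2.1. □

**Theorem 4.5.** *If $\Gamma$ is uniformly nonflat, then*
$$\sup_{b\in\mathbb R}\mathbb P\big(|M_h-b|\le\ell^{1/4}\big)\to0.\tag{4.5}$$
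*Moreover, there is $c>0$ such that, for both signs and every continuous $\varphi\ge0$,*
$$\liminf_{h\to0}\mathbb E\big[\varphi(Z)\,1_{\{\pm M_h>c\sqrt\ell\}}\big]\ge c\int\varphi\,d\omega.\tag{4.6}$$

*Proof.* Take $q$ from (4.4), put $X_j=M_{r_0q^j}$, and choose $n$ with $r_0q^{n+1}<h\le r_0q^n$. Then $n\asymp\ell$, and $M_h-X_n$ is bounded in $L^4$. The increments of $X_j$ have conditional variances in a fixed interval $[c_1,c_2]\subset(0,\infty)$ and bounded conditional fourth moments.

Set $A=2c_2$, $\gamma=c_1/A$ and $\Psi(x,t)=t^{-\gamma}e^{-x^2/(At)}$. For $v\in[c_1,c_2]$,
$$-\Psi_t+\frac v2\Psi_{xx}=\Psi\left[\frac{\gamma-v/A}t+\frac{x^2}{At^2}\Big(\frac{2v}A-1\Big)\right]\le0.$$
Taylor's formula therefore gives, for $t\ge2$,
$$\mathbb E\,\Psi(X_{j+1}-b,t-1)\le\mathbb E\,\Psi(X_j-b,t)+Ct^{-\gamma-3/2}.$$
Take $t=K^2+n-j$, with $K\ge1$, and sum over $0\le j<n$. We get $\mathbb E\Psi(X_n-b,K^2)\le n^{-\gamma}+CK^{-2\gamma-1}$, whence
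$$\mathbb P(|X_n-b|\le K)\le C\big((K^2/n)^\gamma+K^{-1}\big).$$
The choice $K=2\ell^{1/4}$ proves (4.5).

Now fix $j$ and condition on $\mathcal F_r$, where $r=r_0q^j$. For $n\ge2j$, the variable $V=X_n-X_j$ has mean zero and second moment comparable to $n$. By Burkholder's inequality its fourth moment is at most $Cn^2$. Hölder's inequality gives $\mathbb EV^+=\mathbb EV^-\ge c\sqrt n$. By the Paley–Zygmund inequality, each of the events $\pm V>c\sqrt n$ has conditional probability at least $c$, after decreasing $c$.

The constants do not depend on $j$, and $X_j$ is bounded. This proves (4.6) with $\varphi(Y_r)$ in place of $\varphi(Z)$ and $\mathbb E\varphi(Y_r)$ in place of $\int\varphi\,d\omega$. Finally let $r\to0$. □

Let $\Phi$ denote the standard Gaussian distribution function. The next proof follows the method of [20].

**Theorem 4.6.** *If $\Gamma$ is self-conformal and not rectifiable, there is $\kappa>0$ such that*
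$$\mathbb E\big[\varphi(Z)\,1_{\{M_h>s\sqrt\ell\}}\big]\longrightarrow\Phi(-s/\kappa)\int\varphi\,d\omega\tag{4.7}$$
*for all $s\in\mathbb R$ and all continuous $\varphi$. In particular, (4.5) holds.*

*Proof.* We use the following facts about a Gibbs measure $m$ of a Hölder potential on a mixing subshift of finite type. Let $\psi$ be a Hölder function of mean zero, with Birkhoff sums $\psi_n$. Either the sums are uniformly bounded, or the processes $n^{-1/2}\psi_{[nt]}$ converge in law to a Brownian motion of positive variance [9, 18]. In the second case, the convergence holds under every probability measure absolutely continuous with respect to $m$ [21].

*Step 1. The Gibbs property.* Let $F=F_i$ on $I_i$. Outside a countable set, itineraries identify $F$ with a mixing subshift. Let $I^n(x)$ be the arc of points whose iterates of orders $0,\dots,n$ lie in the same arcs as those of $x$. We call it a cylinder of depth $n$. Put $T=g\circ F\circ f$ on $\mathbb T$.

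The maps $F_i^{-1}$ are contractions near $F_i(I_i)$. Hence there is $r_1>0$ such that the branch $\phi$ of $F^{-n}$ sending $F^nx$ to $x$ is univalent on $B(F^nx,r_1)$. It preserves $\Omega$ and $\Gamma$, and its image has exponentially small diameter. By Schwarz reflection, $\tilde\phi=g\circ\phi\circ f$ extends univalently to a disc of fixed radius $r_2$ about $g(F^nx)$.

The images of these discs shrink uniformly, by continuity of $g$. Cauchy's estimate shows that an iterate of the piecewise analytic map $T$ is expanding. Therefore $\log|F'|$ and $\log|T'|\circ g$ are Hölder functions on the subshift, and bounded distortion gives
$$\omega(I^n(x))\asymp|(T^n)'(g(x))|^{-1},\qquad\operatorname{diam}I^n(x)\asymp|(F^n)'(x)|^{-1}.$$
The measure $\omega$ has a positive Hölder density with respect to the Gibbs measure $m$ of $-\log|T'|\circ g$; see [18]. With $\psi=\log|F'|-\log|T'|\circ g$, we have
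$$\psi_n(x)=\log\frac{\omega(I^n(x))}{\operatorname{diam}I^n(x)}+O(1).\tag{4.8}$$

*Step 2. Comparison with $M_h$.* Let $n_h$ be the largest $n$ with $|(F^n)'(Z)|\le1/h$. We claim that $M_h-\psi_{n_h}(Z)$ is bounded in probability.

By (3.2), it suffices to bound it on the event $|Y_h-Z|\le Rh$. Let $n$ be the largest integer with $|(F^n)'(Z)|\le c/(Rh)$, where $c$ is a small constant. Then $|n-n_h|\le C_R$. By Koebe's theorems, $Y_h=\phi(x)$ for a point $x\in\Omega\cap B(F^nZ,r_1/2)$ with $|g(x)-g(F^nZ)|<r_2/2$. Since $\delta(Y_h)=10h$, we also have $\delta(x)\ge c'/R$. The identity
$$g'(Y_h)\,\phi'(x)=\tilde\phi'(g(x))\,g'(x)$$
and the distortion theorem give $|M_h-\psi_n(Z)|\le C_R$. This proves the claim.

*Step 3. The limit.* By the ergodic theorem, $n_h/\ell\to1/\chi$ almost surely, where $\chi=\int\log|F'|\,dm>0$. Hence $M_h/\ell\to\chi^{-1}\int\psi\,dm$ in probability. Since $\mathbb EM_h^2\le C\ell$, we get $\int\psi\,dm=0$.

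If the sums $\psi_n$ were uniformly bounded, (4.8) would bound the sum of the diameters of the cylinders of depth $n$, uniformly in $n$. Then $\Gamma$ would be rectifiable. So the invariance principle holds with a variance $v>0$, under $\omega$ and under every probability measure $\varphi\omega$. Evaluating it at the random time $n_h$, which satisfies $n_h/\ell\to1/\chi$, gives (4.7) with $\kappa^2=v/\chi$. The limit law is continuous, so (4.5) follows. □

## 5. Convergence Analysis.

We say that $(\mathrm P_h)$ *converges to* $(\mathrm P^\theta)$ along a sequence $h\to0$ if, for every choice of solutions $\bar u_h$:

1. $\inf(\mathrm P_h)\to\inf(\mathrm P^\theta)$ and $N_h\int_{\Gamma_h}\bar u_h^2\,d\sigma\to0$;
2. every subsequence has a further subsequence along which $\bar u_h\omega_h\rightharpoonup\bar u\omega$ for a solution $\bar u$ of $(\mathrm P^\theta)$, and the optimal states converge to $y_{\bar u}$ in $L^p(\mathbb R^2)$ for all $p<\infty$.

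**Lemma 5.1.** *Assume (4.5). Suppose that, along a sequence $h\to0$,*
$$\mathbb E\big[\varphi(Z)\,1_{\{M_h>\log N_h\}}\big]\to\int\varphi\,\theta\,d\omega\qquad\text{for all continuous }\varphi.\tag{5.1}$$
*Then $(\mathrm P_h)$ converges to $(\mathrm P^\theta)$ along that sequence.*

*Proof.* Let $E_h=\{k_h>N_h\}\subset\Gamma_h$. By Theorem 4.3, (4.5) and (3.2),
$$|\log(k_h(Z_h)/N_h)|\to\infty\ \text{ in probability},\qquad1_{E_h}\omega_h\rightharpoonup\theta\omega.\tag{5.2}$$

*Step 1. Upper bound.* Let $v:\mathbb R^2\to[\alpha,\beta]$ be continuous. The control $u_h=v1_{E_h}$ is feasible, and $u_h\omega_h\rightharpoonup\theta v\omega$. By (3.1), its Tikhonov term is at most $C\int_{E_h}(N_h/k_h)\,d\omega_h$. This tends to zero by (5.2) and bounded convergence. Lemma 3.2 gives $\limsup\inf(\mathrm P_h)\le\mathcal L(\theta v)$.

The functions $\theta v$ are dense, for the $L^1(\omega)$ norm, in the feasible set of $(\mathrm P^\theta)$. Thus
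$$\limsup\,\inf(\mathrm P_h)\le\inf(\mathrm P^\theta).$$

*Step 2. Limits of solutions.* Since $J_h(\bar u_h)\le J_h(0)$ and the states are uniformly bounded, the Tikhonov terms of $\bar u_h$ are bounded. For $0<\varepsilon<1$, (3.1) and the Cauchy–Schwarz inequality give
$$\int_{\Gamma_h\setminus E_h}|\bar u_h|\,d\omega_h\le C\varepsilon^{1/2}+C\,\omega_h\{\varepsilon<k_h/N_h\le1\}.$$
By (5.2), the left-hand side tends to zero.

Along a subsequence, $\bar u_h\omega_h\rightharpoonup\bar u\omega$ for some bounded $\bar u$. Passing to the limit in $\alpha1_{E_h}\le\bar u_h1_{E_h}\le\beta1_{E_h}$, we get $\theta\alpha\le\bar u\le\theta\beta$. By Lemma 3.2 the states converge, and
$$\inf(\mathrm P^\theta)\le\mathcal L(\bar u)=\lim\mathcal L_h(\bar u_h)\le\liminf J_h(\bar u_h)\le\limsup J_h(\bar u_h)\le\inf(\mathrm P^\theta).$$
All the assertions follow. □

**Theorem 5.2.** *Assume (A1)–(A3), and let $\Gamma$ be self-conformal and not rectifiable. If $N_h=N>0$ is fixed, then $(\mathrm P_h)$ converges to*
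$$(\mathrm P^{1/2})\qquad\min\int_\Omega L(x,y_u)\,dx\quad\text{subject to}\quad\frac\alpha2\le u\le\frac\beta2.$$
*More generally, if $\ell^{-1/2}\log N_h\to s\in[-\infty,+\infty]$, then $(\mathrm P_h)$ converges to $(\mathrm P^\theta)$ with $\theta\equiv\Phi(-s/\kappa)$.*

*Proof.* Theorem 4.6 gives (4.5). By monotonicity in $s$ and continuity of $\Phi$, it also gives (5.1) with this $\theta$. Apply Lemma 5.1. □

For Robin problems on the snowflake it is customary to divide arc length by the perimeter of $\Omega_h$; compare [4]. Here this means $N_h\asymp(3/4)^n$, so $s=-\infty$. The original bounds are recovered, but the Tikhonov term is still lost.

**Theorem 5.3.** *Assume (A1)–(A3), let $\Gamma$ be uniformly nonflat, and let $N_h>0$ be arbitrary. Every sequence $h\to0$ has a subsequence along which $(\mathrm P_h)$ converges to some $(\mathrm P^\theta)$. The subsequence and $\theta$ do not depend on $a$, $L$, $\alpha$ or $\beta$. If $\log N_h=o(\sqrt\ell)$, in particular if $N_h$ is fixed, then*
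$$c\le\theta\le1-c\qquad\omega\text{-a.e.},$$
*where $c>0$ depends only on $\Omega$ and $x_0$.*

*Proof.* The left-hand sides of (5.1) define measures between $0$ and $\omega$, so (5.1) holds along a subsequence. Convergence follows from Theorem 4.5 and Lemma 5.1. The two signs in (4.6) give the two bounds on $\theta$. □

On smooth domains, the finite element solution can be more accurate than the exact solution of $(\mathrm P_h)$ [5]. We now show that discretization on a uniform mesh does not remove the present effect.

Let $a=0$. Suppose that $\Omega_h$ satisfies (A3) and is a union of triangles from a uniform mesh of size $h$, made of equilateral triangles or of halves of squares. Problem $(\mathrm Q_h)$ is obtained from $(\mathrm P_h)$ by taking continuous piecewise linear controls and the piecewise linear Galerkin state.

The Galerkin equations say that the nodal values are harmonic for simple random walk on the triangular or square lattice. For $(\mathrm Q_h)$, let $Z_h$ be the first boundary node visited by this walk, started at a node nearest to $x_0$. Let $\omega_h$ be its law, and put $k_h(z)=\omega_h(\{z\})/h$.

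**Theorem 5.4.** *With these conventions, Theorems 5.2 and 5.3 hold for $(\mathrm Q_h)$.*

*Proof.* We use the Komlós–Major–Tusnády coupling [16, Chapter 7]. With probability tending to one, it keeps $n$ steps of the unit lattice walk within $C\log n$ of a Brownian motion with the same covariance. Take $n\asymp h^{-3}$ and put $\rho=h\ell^2$. With probability tending to one, the rescaled and interpolated walk $W^h$ satisfies $|W^h_t-W_t|\le\rho$ for $t\le c/h$. On this event, it does not meet $\Gamma_h$ before $\min\{\tau_\rho,c/h\}$.

The curve $\Gamma_h$ meets $B(Y_\rho,11\rho)$. Consider the dyadic annuli about $Y_\rho$ with radii between $C\rho$ and $\rho\ell$. In each of them, $W$ has conditional probability at least $c$ of closely following a fixed loop with a transversal self-crossing. If it does, every path within $\rho$ of $W$ surrounds $B(Y_\rho,11\rho)$ and therefore meets $\Gamma_h$. The walk can first meet $\Gamma_h$ only at a node. The number of annuli tends to infinity, so
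$$\mathbb P(|Z_h-Z|>Ch\ell^3)\to0.$$

Apply Lemma 4.1 to $Z_h$ and $Q_h(Z)$, with $K=C\ell^6$, and then Lemma 4.2. We obtain
$$\mathbb P\big(|\log k_h(Z_h)-M_h|>8\log\ell\big)\to0.$$
Since $\log\ell=o(\ell^{1/4})$, this replaces Theorem 4.3 in the derivation of (5.2).

Lemma 3.2 also remains valid. The discrete states are bounded by the maximum principle. By the difference estimates for discrete harmonic functions [16, Chapter 6], they have locally uniformly convergent subsequences, with harmonic limits. In the proof of that lemma, replace $Y_r$ by the first position of the walk within $10r$ of $\Gamma$. This position converges to $Y_r$ in probability, because $W$ enters $\{\delta<10r\}$ immediately after $\tau_r$.

Finally, $\int_{\Gamma_h}u^2d\sigma\asymp h\sum_zu(z)^2$ for piecewise linear $u$. Both steps of Lemma 5.1 therefore apply to nodal values, and so do the proofs of the two theorems. □

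For comparison, we record two situations in which the Tikhonov term survives. The second gives a consistent way to regularize the problem on a fractal domain.

**Proposition 5.5.** *Let $N_h=N$, and let $(\mathrm P)$ be the problem of minimizing $\mathcal L(u)+\frac N2\int_\Gamma u^2d\sigma$ subject to $\alpha\le u\le\beta$. In each of the following cases, the optimal values of $(\mathrm P_h)$ converge to that of $(\mathrm P)$, and the optimal states converge along subsequences to optimal states:*

1. *$\Gamma$ is rectifiable and $\sigma(\Gamma_h)\to\sigma(\Gamma)$;*
2. *$\Gamma$ is any curve as in (A1), and arc length is replaced by $\omega_h$ in $(\mathrm P_h)$ and by $\omega$ in $(\mathrm P)$.*

*Proof.* Write the controls as $v\circ g_h$ and $v\circ g$, with $v\in L^\infty(\mathbb T)$. By Carathéodory's theorem, $f_h\to f$ and $g_h\to g$ locally uniformly. Lemma 3.1 gives $\mathcal L_h(v\circ g_h)\to\mathcal L(v\circ g)$, uniformly over feasible $v$.

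In the second case, the Tikhonov terms coincide. In the first, they are $\frac N2\int_{\mathbb T}v^2|f_h'|$ and $\frac N2\int_{\mathbb T}v^2|f'|$. The functions $\sqrt{f_h'}$ converge weakly to $\sqrt{f'}$ in the Hardy space $H^2$, and their norms converge because the lengths do. Hence $|f_h'|\to|f'|$ in $L^1(\mathbb T)$.

In both cases, the functionals converge uniformly on a weak\* compact set, and the limit is weak\* lower semicontinuous. The assertions follow. □

## 6. Error Estimates.

In this section, $\Omega$ is the snowflake, $x_0$ is its center, $\Omega_h\subset\Omega$ is the standard polygon with sides of length $h$, and $N_h=N$ is fixed. Since $\Omega$ is a quasidisc, $f$ is Hölder continuous and $\omega$ is doubling [10, 14].

**Theorem 6.1.** *For all data satisfying (A1) and (A2),*
$$|\inf(\mathrm P_h)-\inf(\mathrm P^{1/2})|\le C\,\frac{\log\ell}{\sqrt\ell}.\tag{6.1}$$
*Suppose moreover that $a=0$, $\beta>0$ and $L(x,y)=-w(x)y$. Here $w$ is a bounded probability density, radial about $x_0$ and supported in the initial triangle. Then, for every sufficiently large $N$ and all small $h$,*
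$$\inf(\mathrm P_h)-\inf(\mathrm P^{1/2})\ge\frac c{\sqrt\ell}.\tag{6.2}$$

*Proof.* For a side $S$ of $\Gamma_h$, let $I_S$ be the arc of $\Gamma$ built on it. Let $X=\log(\omega(I)/h)$, where $I$ is the arc of this family containing $Z$.

*Step 1. A quantitative Gaussian law.* For the snowflake, $|F'|$ is constant, so $n=n_h$ is deterministic. By (4.8), $X=\psi_n(Z)+O(1)$.

We use the Berry–Esseen theorem for Gibbs measures [13]. The distribution function of $\psi_n/\sqrt n$ is within $C/\sqrt n$ of its Gaussian limit, uniformly over initial probability densities of bounded Hölder norm.

If $I'$ is a cylinder of depth $j$, bounded distortion shows that $F^j$ sends $\omega(\cdot\mid I')$ to such a density. Moreover $\psi_n=\psi_{n-j}\circ F^j+O(j)$. Hence, for $j\le n/2$,
$$\sup_t\Big|\mathbb P(X>t\mid Z\in I')-\Phi\Big(\frac{-t}{\kappa\sqrt\ell}\Big)\Big|\le\frac{C(1+j)}{\sqrt\ell}.\tag{6.3}$$

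From now on, $S$ is the side containing $Z_h$. Near a side, $\Omega_h$ has one of finitely many shapes, up to similarity. By the boundary Harnack principle, $k_h$ on $S$ is comparable to $\omega_h(S)/h$ times one of finitely many rescaled profiles. These are square integrable, since the largest angle is $4\pi/3$. Thus
$$\mathbb E[k_h(Z_h)\mid S]\le C\,\omega_h(S)/h,\qquad\mathbb E[k_h(Z_h)^{-1}\mid S]=h/\omega_h(S).\tag{6.4}$$
Combining this with (3.2) and Lemma 4.1 for the pair $(S,I)$, we get
$$\mathbb P(|\log k_h(Z_h)-X|>t)\le Ce^{-ct}.\tag{6.5}$$

*Step 2. The conformal maps.* Put $\phi_h=g\circ f_h:\mathbb D\to\mathbb D$. By (2.2), $|\phi_h|\ge1-Ch^{1/2}$ on $\mathbb T$. The function $\phi_h(z)/z$ has no zeros, so its modulus has the same lower bound in $\mathbb D$. Therefore
$$\|\phi_h-\mathrm{id}\|_{H^2}^2\le2-2\phi_h'(0)\le Ch^{1/2}.$$
The martingale property gives $\mathbb E|g(Z)-g(Z_h)|^2=1-\mathbb E|g(Z_h)|^2\le Ch^{1/2}$. Consequently,
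$$\mathbb E|g_h(Z_h)-g(Z)|^2\le Ch^{1/2}.\tag{6.6}$$

Let $D_\ell=\{x\in\Omega:\delta(x)\ge1/\ell\}$. Since $f$ is Hölder continuous, there is $b>0$ such that, on $D_\ell$,
$$1-|g|\ge c\ell^{-b},\qquad1-|g_h|\ge c\ell^{-b},\qquad|g_h-g|\le Ch^{1/4}\ell^{b/2}.\tag{6.7}$$
The last two bounds follow from the estimates on $\phi_h$. Also, $|\Omega\setminus D_\ell|\le C\ell^{\log4/\log3-2}\le C\ell^{-1/2}$.

*Step 3. Proof of (6.1).* Choose $j\asymp\log\ell$ so that the images $\tilde I=g(I')$ of the cylinders of depth $j$ satisfy
$$\ell^{-A}\le|\tilde I|\le\ell^{-2b-1}$$
for a constant $A$. Put $\varepsilon=\ell^{-1/2}\log\ell$ and
$$E^\pm=\{\zeta\in\mathbb T:\ k_h(f_h(\zeta))>\ell^{\pm(2A+1)}\}.$$

The point $g_h(Z_h)$ is uniformly distributed on $\mathbb T$. By (6.6), the events $g_h(Z_h)\in\tilde I$ and $Z\in I'$ differ by probability $O(h^{1/8})$. By (6.5), $|\log k_h(Z_h)-X|\le C\log\ell$ outside an event of probability at most $\ell^{-A-1}$. Thus (6.3) yields
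$$|E^\pm\cap\tilde I|=\big(\tfrac12+O(\varepsilon)\big)|\tilde I|.\tag{6.8}$$

Suppose that $v_h,v:\mathbb T\to[\alpha,\beta]$ have averages differing by $O(\varepsilon)$ on every $\tilde I$. The Poisson kernel at $z$ has Lipschitz constant at most $C(1-|z|)^{-2}$. By (6.7), $P[v_h]\circ g_h-P[v]\circ g=O(\varepsilon)$ on $D_\ell$. Lemma 3.1 then gives
$$|\mathcal L_h(v_h\circ g_h)-\mathcal L(v\circ g)|\le C\varepsilon.\tag{6.9}$$

First let $v\circ g$ solve $(\mathrm P^{1/2})$. On each $\tilde I$, define $v_h$ as twice the average of $v$, multiplied by $1_{E^+}$. This control is feasible for $(\mathrm P_h)$, and its Tikhonov term is $O(\ell^{-2A-1})$. By (6.8) and (6.9), $\inf(\mathrm P_h)\le\inf(\mathrm P^{1/2})+C\varepsilon$.

Conversely, let $v_h\circ g_h$ solve $(\mathrm P_h)$. Its Tikhonov term is bounded, so
$$\int_{\mathbb T\setminus E^-}|v_h|\le C\ell^{-A-1/2}.$$
By (6.8), its average on each $\tilde I$ is within $C\varepsilon$ of $[\alpha/2,\beta/2]$. Define $v$ by projecting these averages onto that interval. Then (6.9) gives $\inf(\mathrm P^{1/2})\le\inf(\mathrm P_h)+C\varepsilon$.

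*Step 4. Proof of (6.2).* By the mean value property, $\mathcal L_h(u)=-\int u\,d\omega_h$ and $\inf(\mathrm P^{1/2})=-\beta/2$. Pointwise minimization in (3.1) gives
$$-\inf(\mathrm P_h)\le\mathbb E\min\{\beta,\,k_h(Z_h)/(2N)\}.$$
By (2.2) and doubling, $\omega_h(S)\le C\omega(I_S)$. Put $\xi=\log(\omega(I_S)/h)$. Jensen's inequality and (6.4) show that, with $t_0=\log(\beta N/C)$,
$$-\inf(\mathrm P_h)\le\beta\,\mathbb E\min\{1,e^{\xi-t_0}\}=\beta\int_0^\infty\mathbb P(\xi>t_0-s)\,e^{-s}ds.\tag{6.10}$$

Doubling also gives $|\xi-X|\le C\log(2+|Z-Z_h|/h)$. By the Markov property and (2.2),
$$\mathbb P(|\xi-X|>t\mid Z_h)\le Ce^{-ct}.$$
Since $\xi$ is a function of $Z_h$, this estimate and (6.3) imply
$$\mathbb P(t\le\xi\le t+1)\le2\,\mathbb P(|X-t|\le C)\le C\ell^{-1/2}.$$
Summing over unit intervals, we get
$$|\mathbb P(\xi>t)-\mathbb P(X>t)|\le\mathbb P(|\xi-X|\ge|\xi-t|)\le C\ell^{-1/2}.$$
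Insert this and (6.3) into (6.10). The result is
$$-\inf(\mathrm P_h)\le\frac\beta2+\frac\beta{\sqrt\ell}\left(\frac{1-t_0}{\kappa\sqrt{2\pi}}+C+o(1)\right),$$
with $C$ independent of $N$. For large $N$ and small $h$, the bracket is bounded above by a negative constant. This proves (6.2). □

## REFERENCES

[1] T. Apel, M. Mateos, J. Pfefferer, and A. Rösch, *Error estimates for Dirichlet control problems in polygonal domains: quasi-uniform meshes*, Math. Control Relat. Fields, 8 (2018), pp. 217–245.

[2] S. Armstrong and O. Zeitouni, *Local asymptotics for controlled martingales*, Ann. Appl. Probab., 26 (2016).

[3] M. Avellaneda and F.-H. Lin, *Homogenization of Poisson's kernel and applications to boundary control*, J. Math. Pures Appl., 68 (1989), pp. 1–29.

[4] R. Capitanelli, *Asymptotics for mixed Dirichlet–Robin problems in irregular domains*, J. Math. Anal. Appl., 362 (2010), pp. 450–459.

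[5] E. Casas, A. Günther, and M. Mateos, *A paradox in the approximation of Dirichlet control problems in curved domains*, SIAM J. Control Optim., 49 (2011), pp. 1998–2007.

[6] E. Casas and J.-P. Raymond, *Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations*, SIAM J. Control Optim., 45 (2006), pp. 1586–1611.

[7] E. Casas and J. Sokolowski, *Approximation of boundary control problems on curved domains. II – The Dirichlet case*, preprint, 2009.

[8] K. Deckelnick, A. Günther, and M. Hinze, *Finite element approximation of Dirichlet boundary control for elliptic PDEs on two- and three-dimensional curved domains*, SIAM J. Control Optim., 48 (2009), pp. 2798–2819.

[9] M. Denker and W. Philipp, *Approximation by Brownian motion for Gibbs measures and flows under a function*, Ergodic Theory Dynam. Systems, 4 (1984), pp. 541–552.

[10] J. Garnett and D. Marshall, *Harmonic Measure*, Cambridge University Press, 2005.

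[11] S. Gómez, D. Hewett, and A. Moiola, *A discontinuous Galerkin method with fractal elements*, arXiv:2604.11093, 2026.

[12] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, *Localization for controlled random walks and martingales*, Electron. Commun. Probab., 19 (2014).

[13] H. Hennion and L. Hervé, *Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness*, Lecture Notes in Math. 1766, Springer, 2001.

[14] D. Jerison and C. Kenig, *Boundary behavior of harmonic functions in non-tangentially accessible domains*, Adv. Math., 46 (1982), pp. 80–147.

[15] P. Jones, *Square functions, Cauchy integrals, analytic capacity, and harmonic measure*, in Lecture Notes in Math. 1384, Springer, 1989, pp. 24–68.

[16] G. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.

[17] N. Makarov, *On the distortion of boundary sets under conformal mappings*, Proc. London Math. Soc., 51 (1985), pp. 369–384.

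[18] W. Parry and M. Pollicott, *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics*, Astérisque 187–188, 1990.

[19] J. Pfefferer and B. Vexler, *Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains*, arXiv:2401.02399, 2024.

[20] F. Przytycki, M. Urbański, and A. Zdunik, *Harmonic, Gibbs and Hausdorff measures on repellers for holomorphic maps*, I, Ann. of Math., 130 (1989), pp. 1–40; II, Studia Math., 97 (1991), pp. 189–225.

[21] R. Zweimüller, *Mixing limit theorems for ergodic transformations*, J. Theoret. Probab., 20 (2007), pp. 1059–1071.
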